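# Transferable Information in Multi-Fidelity Bayesian Optimization: Batch Designs Are Nearly Optimal and Anchored Greedy Search Meets the Computational Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** When successive optimization tasks share an unknown Gaussian process kernel, part of each task's budget can be spent on learning that kernel. Observations within a task are dependent even when the kernel is known, so this transferable information is not submodular, and standard guarantees for experimental design do not apply. We determine, up to logarithmic factors, how much of it can be collected, for arbitrary kernel families, priors, and fidelity costs. First, the optimum over all sequential policies is given by an explicit function of the kernels, and a batch fixed in advance nearly attains it. Second, the greedy rule of multi-fidelity transferable max-value entropy search can collect nothing, but a suitable initialization brings it within a factor $\tilde O(D)$ of the optimum. Here $D$ is an effective dimension, which is polylogarithmic in the budget for smooth neural kernels. Third, under the Dense-versus-Random conjecture, no polynomial-time algorithm achieves a factor $D^{1-\epsilon}$. The same factors govern the number of tasks needed to match any competing learner.

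**Index Terms:** Bayesian optimization, kernel learning, knowledge transfer, adaptivity gap, hardness of approximation.

## I. Introduction

### A. Context and Scope

Expensive optimization problems tend to recur, as when a wireless network is retuned after its users move. If the objectives are draws from one Gaussian process (GP) with unknown kernel parameters $\theta$, anything learned about $\theta$ serves all later tasks.

Zhang, Park, and Simeone [1] proposed to seek this information deliberately. Their *multi-fidelity transferable max-value entropy search* (MFT-MES) adds to the acquisition function the mutual information between the next observation and $\theta$. Their analysis replaces this sequential rule by a two-phase protocol with a batch design. It also *assumes* that the posterior of $\theta$ concentrates at a prescribed rate.

Three questions therefore remain. How much can one task reveal about the kernel? How much is lost by a batch design? Does the greedy rule find the information that is available?

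The difficulty is that information about a kernel resides in *pairs* of observations. Under a normalized kernel the first query of a task reveals nothing, while $T$ queries expose about $T^2$ covariances. Moreover, a sequential policy can steer toward locations where the realized function makes two kernels disagree.

### B. Related Work

Designs for covariance parameters are a classical topic in spatial statistics [2]. Maximizing information about GP hyperparameters is also an established technique in active learning and in the initialization of *Bayesian optimization* (BO) [3]–[5]. Reference [6] studies how nuisance parameters, a role played here by the task's function, interfere with such criteria.

Existing approximation guarantees address other objectives. For a known kernel, information about the *function* is submodular [7]. The guarantees in [8] for sequential information maximization require observations that are independent given the target. Krause and Guestrin [9] bound the advantage of sequential GP designs additively by the entropy of $\theta$, which is vacuous when the objective is information about $\theta$ itself.

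In meta-learning, [10], [11] estimate a Gaussian prior from prescribed data, without comparison to the best design. The analysis of information bonuses in [12] requires optimization over complete episode policies. To our knowledge, no comparable multiplicative guarantee was known for either batch or greedy acquisition of kernel information.

### C. Main Contributions

- **Adaptivity is worth only logarithmic factors.** We characterize the transferable information available to any policy, and show that a batch nearly attains it (Theorem 1).
- **A guarantee for the query-level rule.** After a pilot design and one repeated anchor query, MFT-MES is within a factor $\tilde O(D)$ of the best sequential policy (Theorem 2).
- **Transfer without an assumption of posterior convergence.** Both schemes match any competing learner on every bounded downstream loss, with an explicit overhead in tasks (Corollary 1).
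- **A matching computational limit.** A polynomial improvement on the factor $D$ would refute the Dense-versus-Random conjecture (Theorem 3).

### D. Organization

Sec. II defines the problem, and Sec. III describes the acquisition rules. Sec. IV states the results, Sec. V gives examples, and Sec. VI concludes. Proofs are in the Appendix.

## II. Problem Definition and Preliminaries

### A. Sequential Multi-Task Model

A query $a$ consists of an input and a fidelity level, and ranges over a set $\mathcal A$ of size $K$. It costs $\lambda_a\in[1,\lambda_{\max}]$. Every task has budget $\Lambda\ge4\lambda_{\max}$.

The shared parameter $\theta$ takes one of $V$ values, which may be particles or the points of a fine grid. Given $\theta$, each task has an independent zero-mean GP $f$ on $\mathcal A$ with kernel $k_\theta$, where $k_\theta(a,a)\le1$. The kernels are otherwise arbitrary. Querying $a$ returns $f(a)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. Queries may be repeated, and posterior updates are exact.

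### B. Transferable Information

A *policy* $\pi$ selects the queries of one task sequentially, within the budget. A *batch* $S$ is a list of queries fixed before the task starts. Let $P_\theta^\pi$ be the law of the task's data, and let $q$ be the current distribution of $\theta$. The transferable information is

$$I(\pi)=\mathbb E_{\theta\sim q}\,\mathrm{KL}(P_\theta^\pi\,\|\,\bar P^\pi),\qquad \bar P^\pi=\mathbb E_{\theta\sim q}P^\pi_\theta. \tag{1}$$

We write $I_{\rm seq}(\Lambda)$ for its supremum over all policies, and $I_{\rm bat}(b)$ for its maximum over batches of cost at most $b$.

For a pair $\omega=(\theta,\theta')$, put

$$k_\omega=\tfrac12(k_\theta+k_{\theta'}),\qquad \Delta=\tfrac12(k_\theta-k_{\theta'}),\qquad C_S=k_\omega(S,S)+\sigma^2\mathbf I.$$

Let $\mathbb E_\omega$ denote expectation over independent $\theta,\theta'\sim q$, and define

$$X_\omega(S,S')=\big\|C_S^{-1/2}\Delta(S,S')\,C_{S'}^{-1/2}\big\|_F^2,\qquad \Phi(S,S')=\mathbb E_\omega\min\{1,X_\omega(S,S')\}. \tag{2}$$

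Our central quantity is $\Phi^*$, the maximum of $\Phi(S,S')$ over batches $S,S'$ of cost at most $\Lambda$ each.

Throughout, $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and $C$ denotes constants that depend only on $\sigma$. For an arbitrary tolerance $\delta\in(0,1)$, we set $L=\log(KV\Lambda/\delta)$.

## III. Greedy Acquisition of Transferable Information

### A. MFT-MES

Let $I_t(a)$ be the mutual information between $\theta$ and an observation at $a$, given the data available before step $t$. Among affordable queries, MFT-MES [1] selects

$$a_t\in\arg\max_a\ \frac{\alpha_t(a)+\beta I_t(a)}{\lambda_a}, \tag{3}$$

where $\beta>0$ and ties are broken by a fixed rule. In [1], $\alpha_t$ is the information about the task's maximum value, which is at most $\frac12\log(1+\sigma^{-2})$. After rescaling $\beta$, we allow *any* task term $\alpha_t(a)\in[0,1]$ determined by the data.

### B. Anchored MFT-MES

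**Definition 1 (Pilot).** Let $1\le D\le1+\Lambda/\sigma^2$. A *pilot of dimension $D$* is a batch of cost at most $\Lambda/4$ on at most $D$ distinct queries, with the following property. For every pair $\omega$, the GP with kernel $k_\omega$ has posterior variance at most $D\sigma^2\lambda_a/\Lambda$ at every $a$ after observing the batch.

The empty batch is always a pilot with $D=1+\Lambda/\sigma^2$. The dimension is also controlled by the usual maximum information gain [7].

**Proposition 1.** *Suppose that $k_\theta\preceq k_{\max}$ for all $\theta$, with $k_{\max}(a,a)\le\kappa$. Let $\gamma$ be the maximum of $\frac12\log\det(\mathbf I+\sigma^{-2}k_{\max}(S,S))$ over batches of cost at most $\Lambda$. Then a pilot with $D\le4(1+\kappa/\sigma^2)(3\gamma+1)$ can be computed in polynomial time.*

**Algorithm 1 (Anchored MFT-MES, one task).**

1. Query the pilot.
2. Query an *anchor* $a$ a total of $\lfloor\Lambda/(4\lambda_a)\rfloor$ times.
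3. Spend the remaining budget according to (3).

Let $G_a$ be the information (1) of this policy. The anchor is chosen before the task to maximize $G_a$, and we write $G=\max_aG_a$. Each $G_a$ is an expected entropy reduction, so it can be estimated by simulating the surrogate model, without querying the objective.

## IV. Theoretical Analysis

### A. Batch Versus Sequential Acquisition

**Theorem 1 (Characterization of transferable information).** *For every kernel family, every $q$, and every $b\in[4\lambda_{\max},\Lambda]$,*

$$I_{\rm seq}(\Lambda)\le CL^3\,\Phi^*+\delta,\qquad \Phi^*\le C(\Lambda/b)^2\,I_{\rm bat}(b). \tag{4}$$

*In particular, $I_{\rm seq}(\Lambda)\le CL^3I_{\rm bat}(\Lambda)+\delta$. Moreover, for any two kernels,*

$$\sup_\pi H^2(P^\pi_\theta,P^\pi_{\theta'})\le CL^2\max_{{\rm cost}(S)\le\Lambda}H^2(P^S_\theta,P^S_{\theta'})+\delta. \tag{5}$$

Theorem 1 justifies the two-phase protocol of [1], provided that its batch is recomputed from the current posterior. Reserving a fraction $1-c$ of the budget secures a fraction $(1-c)^2$ of the optimal information, up to logarithms and the tolerance.

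Inequality (5) also gives a robustness result. If the marginals of two noisy GPs are close on every affordable batch, then *every* BO algorithm behaves almost identically under both. This holds even when the laws of the full processes are nearly singular.

### B. Guarantee for Anchored MFT-MES

**Theorem 2 (Greedy acquisition).** *For every kernel family, every $q$, and every task term, Algorithm 1 with a pilot of dimension $D$ satisfies*

$$I_{\rm seq}(\Lambda)\le C\,D\,L^5\Big(G+\frac\Lambda\beta\Big)+\delta. \tag{6}$$

*The bound holds with $L^6$ if $I_t$ in (3) is replaced by the Gaussian upper bound of [1], with the noise variance included in both entropies.*

Additive errors in evaluating (3) and $G_a$ enter the proof linearly. The guarantee is therefore attainable in time polynomial in $K,V,\Lambda,1/\delta$, apart from evaluations of the task term.

### C. Number of Tasks

Consider any decision made after learning, with a $\theta$-dependent loss in $[0,1]$. An example is the choice of an optimizer for a new task, with its normalized expected simple regret as the loss. Let $\mathcal R^*_{N_0}$ be the least Bayes risk attainable after $N_0$ tasks of unrestricted querying. Let $\mathcal R_N$ be the risk of the Bayes decision after $N$ tasks of a given scheme.

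**Corollary 1.** *For every such decision problem and all $N,N_0\ge1$,*

$$\sqrt{\mathcal R_N}\le\sqrt{\mathcal R^*_{N_0}}+C\sqrt{N_0(\varepsilon_N+\delta)}, \tag{7}$$

*where*

- *$\varepsilon_N=(\Lambda/b)^2L^2\log V/N$ if every task includes the currently most informative batch of cost at most $b\in[4\lambda_{\max},\Lambda]$;*
- *$\varepsilon_N=DL^4(\log V/N+\Lambda/\beta)$ for Algorithm 1.*

Thus Algorithm 1 matches any $N_0$-task learner to within $\epsilon$ after $\tilde O(DN_0/\epsilon^2)$ tasks. The weight $\beta=N\Lambda/\log V$ suffices. Its growth with $N$ agrees with the trend observed in [1], although we do not claim that it is necessary.

### D. Computational Limit

We use the following case of the Dense-versus-Random conjecture [13], [14].

**Conjecture 1.** Fix $1/2<\nu'<\nu<1$, and let $D=\lfloor K^{1-\nu}\rfloor$. No randomized polynomial-time algorithm distinguishes, with high probability, the random graph $G(K,K^{\nu-1})$ from $K$-vertex graphs containing a $D$-vertex subgraph of average degree at least $D^{\nu'}$.

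**Theorem 3 (Hardness).** *Assume Conjecture 1, and fix $\epsilon,c>0$. Even with two equally likely kernels, one fidelity, and $\sigma=1$, no randomized algorithm running in time polynomial in $K,\Lambda,1/\delta,N_0$ can guarantee either of the following:*

*(a) collecting information $G$ with $I_{\rm seq}(\Lambda)\le D^{1-\epsilon}L^cG+\delta$;*

*(b) identifying $\theta$ with error at most $1/4$ from $D^{1-\epsilon}(\log K)^cN_0$ tasks, whenever error $1/100$ is attainable from $N_0$ tasks.*

Under the conjecture, efficient lookahead therefore cannot improve the exponent of $D$ in Theorem 2. By Theorem 1, the obstacle already lies in finding a good batch.

## V. Examples

### A. Neural Kernels

Reference [1] uses the kernel $\exp(-\|\psi_\theta(x)-\psi_\theta(x')\|^2)$ times an $M\times M$ fidelity correlation matrix, where $\psi_\theta$ is a tanh network. Let the inputs lie in $[-1,1]^d$, and let the weights be bounded.

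The input kernels are then holomorphic and uniformly bounded on a common complex neighborhood of the domain. Their coefficients in the tensor Chebyshev basis are thus $O(\rho^{|i|+|j|})$ for some $\rho<1$. By Cauchy–Schwarz, all these kernels are dominated by a multiple of $\sum_i\rho^{|i|}T_i(x)T_i(x')$. The fidelity matrix is dominated by $M\mathbf I$.

Truncating at degree $O(\log\Lambda)$ gives $\gamma=O(\log^{d+1}\Lambda)$, with a constant depending on $d$, $M$, $\sigma$, and the network. For this model, the factor in (6) is polylogarithmic.

### B. The Anchor Cannot Be Omitted

Take $\sigma=1$ and unit costs. Let $f$ equal one standard Gaussian $w$ everywhere except at two low-fidelity queries $u,v$. Let $(f(u),f(v))$ be independent of $w$, with variances $1/\Lambda$ and correlation $\theta=\pm1/2$. Repeated queries of $w$ form a pilot with $D=8$. Splitting the budget between $u$ and $v$ yields a constant amount of information.

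Until $u$ or $v$ is queried, $I_t$ vanishes everywhere. The max-value term is zero at $u,v$ and positive elsewhere. Hence rule (3), with or without this pilot, never learns anything about $\theta$, for any $\beta$ and any number of tasks. Adding $j$ uniformly random initial queries yields at most $(2j/K)\log2$ nats per task.

### C. A Logarithmic Adaptivity Gap

Take $\sigma=1$, unit costs, and $\Lambda=K=2n$. For $i\le n$, let $f(u_i)=w_i$ and $f(v_i)=\theta w_i$, with independent standard Gaussians $w_i$ and $\theta=\pm(n\log n)^{-1/2}$. Even if all $w_i$ are revealed, a batch yields information at most $\Lambda\theta^2/2=1/\log n$.

A sequential policy can query every $u_i$ once and select the largest observation. The corresponding $w_i$ is positive and of order $\sqrt{\log n}$ with high probability. Querying $v_i$ a total of $n$ times then yields constant information. Some logarithmic factor is therefore necessary in Theorem 1.

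## VI. Conclusion

Up to logarithms, the information that a task can transfer is the cross-covariance quantity $\Phi^*$, and a fixed batch collects it. Anchored MFT-MES efficiently collects a $1/\tilde O(D)$ fraction, which is best possible under Conjecture 1.

These results concern information and downstream risk under exact posterior updates. The weight $\beta$ that minimizes cumulative regret, the effect of variational updates, and the noiseless limit remain open.

## Appendix

We write $\lesssim$ for inequality up to a constant depending only on $\sigma$. The symbol $\eta$ denotes a term that can be made smaller than $e^{-cL}$, for any prescribed constant $c$, by enlarging the other constants. Such terms absorb factors polynomial in $K,V,\Lambda,L$, and can finally be made smaller than $\delta$. Concatenation of batches is written $S+S'$.

### A. Preliminary Facts

**Kernel identities.** Let $\|\cdot\|_\omega$ be the reproducing kernel Hilbert space (RKHS) norm of $k_\omega$. For $u:\mathcal A\to\mathbb R$, kernel ridge regression gives

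$$Q_S(u):=u(S)^{\sf T}C_S^{-1}u(S)=\min_h\Big\{\|h\|_\omega^2+\sigma^{-2}\sum_{a\in S}(u-h)(a)^2\Big\}, \tag{8}$$

with minimizer $h_S^u=k_\omega(\cdot,S)C_S^{-1}u(S)$. Block inversion gives

$$Q_{S+a}(u)-Q_S(u)=(u-h_S^u)(a)^2/v_S(a), \tag{9}$$

where $v_S(a)\in[\sigma^2,1+\sigma^2]$ is the predictive variance of an observation under $k_\omega$.

If $g_s$ are the coordinates of $C_S^{-1/2}\Delta(S,\cdot)$, then $X_\omega(S,S')=\sum_sQ_{S'}(g_s)$. Since $X_\omega$ is symmetric, it is nondecreasing in both batches.

**Hellinger information.** Let $J(\pi)=\mathbb E_\omega H^2(P_\theta^\pi,P_{\theta'}^\pi)$. Then

$$\mathbb E_\theta H^2(P^\pi_\theta,\bar P^\pi)\le J(\pi)\le2I(\pi),\qquad I(\pi)\lesssim L\,J(\pi)+\eta. \tag{10}$$

The first inequality is convexity. For the second, $J$ is twice the $L^2$ variance of $\sqrt{p_\theta}$. It is therefore at most $2\mathbb E_\theta H^2(P_\theta,\bar P)$, and $H^2\le\mathrm{KL}$.

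For the third, use $\mathrm{KL}(P\|P')\le(2+\log\sup dP/dP')H^2(P,P')$ [15] and $dP_\theta/d\bar P\le1/q(\theta)$. This handles all $\theta$ with $q(\theta)\ge e^{-cL}$. The remaining ones contribute at most $\sum q(\theta)\log(1/q(\theta))\le\eta$.

For a batch, the two covariance matrices are $C_S\pm\Delta(S,S)$. Their Hellinger affinity is

$$\prod_i(1-d_i^2)^{1/4}\le e^{-X_\omega(S,S)/4},$$

where $d_i$ are the eigenvalues of $C_S^{-1/2}\Delta(S,S)C_S^{-1/2}$. Hence

$$\Phi(S,S)\lesssim J(S). \tag{11}$$

**Stopping.** Let $\tau\le T$ be a stopping time, and let $H_\tau$ be the Hellinger distance between two laws $P,P'$ restricted to $\mathcal F_\tau$. Then

$$H_T^2\le3H_\tau^2+3P'(\tau<T). \tag{12}$$

Indeed, $H_T^2\le H_\tau^2+P(\tau<T)+P'(\tau<T)$, while $P(\tau<T)\le2P'(\tau<T)+2H_\tau^2$.

### B. Proof of Theorem 1

The first lemma splits a kernel difference into a part of small RKHS norm and a part that is small at every query. Its greedy construction is related to the weak submodularity of Bayesian linear design [16].

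**Lemma 1.** *Fix a batch $S$ and a budget $b\ge2\lambda_{\max}$. Let $\varphi=\max_{{\rm cost}(S')\le b}\Phi(S,S')$, and let $g_s$ be the coordinates of $C_S^{-1/2}\Delta(S,\cdot)$. There are $z\in\{0,1\}$ and functions $h_s,r_s$, all depending on $\omega$, such that $zg_s=h_s+r_s$ and*

$$\mathbb E_\omega(1-z)\lesssim\varphi,\qquad \mathbb E_\omega\sum_s\|h_s\|_\omega^2\lesssim\varphi,\qquad \mathbb E_\omega\sum_sr_s(a)^2\lesssim\frac{\varphi\lambda_a}{b}\quad\text{for all }a. \tag{13}$$

*Moreover, $\sum_sr_s(a)^2\lesssim1$ for every $\omega$ and $a$.*

*Proof.* Start with an empty batch $S'$. While some $a$ increases $\Phi(S,S')$ by more than $2\varphi\lambda_a/b$, append it. The cost never reaches $b/2$. Otherwise, when it first did, the batch would cost at most $b$ and have value greater than $\varphi$. The procedure therefore stops.

For the final $S'$, let $z=\mathbb 1\{X_\omega(S,S')\le1/2\}$, $h_s=z\,h_{S'}^{g_s}$, and $r_s=zg_s-h_s$. Markov's inequality and (8) give the first two bounds.

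For linear combinations $e,e'$ of point evaluations, Cauchy–Schwarz gives $\Delta(e,e')^2\le k_\omega(e,e)k_\omega(e',e')$. Let $e'$ be evaluation at $a$ minus its ridge prediction from $S'$. Then

$$\sum_sr_s(a)^2\le\|C_S^{-1/2}\Delta(S,e')\|^2\le k_\omega(e',e')\le v_{S'}(a).$$

This proves the last assertion. It also shows that, when $z=1$, the increment $\sum_sr_s(a)^2/v_{S'}(a)$ of $X_\omega$ given by (9) is at most one. At least half of this increment survives the truncation in (2). The stopping rule now gives the third bound. ∎

Apply Lemma 1 with budget $b/2$, and insert the decomposition into (8). For any $S'$ of cost at most $\Lambda$, this yields $\Phi(S,S')\lesssim(\Lambda/b)\Phi(S,S_1)$ for some $S_1$ of cost at most $b/2$. Repeating the argument in the other variable replaces $S$ by some $S_2$ of cost at most $b/2$. Monotonicity, applied to $S_1+S_2$, then gives

$$\Phi^*\lesssim(\Lambda/b)^2\max_{{\rm cost}(S)\le b}\Phi(S,S). \tag{14}$$

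In view of (10), (11), and (14), the next proposition implies (4). It also implies (5), by taking $q$ uniform on two kernels.

**Proposition 2.** *Every policy satisfies $J(\pi)\lesssim L^2\Phi^*+\eta$.*

*Proof.* By convexity we may take $\pi$ deterministic. Pad its run to $T=\lfloor\Lambda\rfloor$ steps with free dummy queries at which all kernels vanish. Let $\mathcal F_t$ be generated by the first $t$ observations. Call a quantity indexed by $s$ *predictable* if it is $\mathcal F_{s-1}$-measurable. In particular, $S_s=(a_1,\dots,a_s)$ is predictable. Put $S=S_T$.

Write $P',\mathbb E'$ for probability and expectation under $\theta'$, and $\bar P,\bar{\mathbb E}$ for those under the mixture. The mixture does not depend on $\omega$.

*Step 1: Decomposition of the completed design.* Let $U$ be the lower Cholesky factor of $C_S-\Delta(S,S)$, and define

$$\xi=U^{-1}y,\qquad g=2U^{-1}\Delta(S,\cdot),\qquad A=2U^{-1}\Delta(S,S)U^{-\sf T}.$$

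Under $P'$, each $\xi_s$ is standard Gaussian given $\mathcal F_{s-1}$. Because $U$ is triangular, the function $g_s$ and the leading $s\times s$ block of $A$ are predictable.

Apply Lemma 1 with budget $\Lambda$ to every possible value of $S$. In addition, set $z,h_s,r_s$ to zero whenever $X_\omega(S,S)>1/9$. This affects pairs of total probability at most $9\Phi^*$.

When $z=1$, we have $\|U^{-1}C_S^{1/2}\|^2\le3/2$. Multiplying the decomposition by $2U^{-1}C_S^{1/2}$ therefore gives $zg_s=h_s+r_s$ for the present $g_s$. All bounds of Lemma 1 hold with $\varphi=\Phi^*$ and $b=\Lambda$, for every value of $S$.

*Step 2: Projection onto the past.* This decomposition depends on future queries. We remove that dependence by conditioning, as in Stein's martingale inequality [17]. Let $\tilde z_s,\tilde h_s,\tilde r_s$ be the conditional expectations of $z,h_s,r_s$ given $\mathcal F_{s-1}$ under $\bar P$. Since $g_s$ is predictable,

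$$\tilde z_sg_s=\tilde h_s+\tilde r_s.$$

Let $\tau'$ be the first time at which $dP'/d\bar P>4$, with $\tau'=\infty$ if there is none. Let $\tau$ be the minimum of $T$, $\tau'$, and the first $t\ge0$ with $\tilde z_{t+1}<1/2$. Every predictable $Y_s\ge0$ satisfies

$$\mathbb E'[\mathbb 1\{s\le\tau\}Y_s]\le4\,\bar{\mathbb E}Y_s. \tag{15}$$

For $s\le\tau$ we have $\tilde z_s\ge1/2$. Predictability and monotonicity then imply $X_\omega(S_\tau,S_\tau)\le1/9$.

*Step 3: The stopped likelihood.* Restrict $A$, $U$, and $\xi$ to the first $\tau$ coordinates, so that $\mathbf I+A\succeq\frac12\mathbf I$. Let $\ell_t=dP_\theta/dP'$ on $\mathcal F_t$. Then

$$-\log\ell_\tau=\tfrac12\log\det(\mathbf I+A)+\tfrac12\xi^{\sf T}\big[(\mathbf I+A)^{-1}-\mathbf I\big]\xi\le\tfrac12(\operatorname{tr}A-\xi^{\sf T}A\xi)+\|A\xi\|^2.$$

The first term on the right is a stopped $P'$-martingale with mean zero. Its increments are $\frac12A_{ss}(1-\xi_s^2)-\xi_s\sum_{j<s}A_{sj}\xi_j$.

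Next, $A\xi=U^{-1}u(S_\tau)$, where $u=\sum_{s\le\tau}g_s\xi_s=h+r$ with

$$h=\sum_{s\le\tau}\tilde h_s\xi_s/\tilde z_s,\qquad r=\sum_{s\le\tau}\tilde r_s\xi_s/\tilde z_s.$$

Since $\|A\xi\|^2\le\frac32Q_{S_\tau}(u)$ and $H^2\le\mathrm{KL}$, identity (8) gives

$$H_\tau^2\lesssim\mathbb E'\|h\|_\omega^2+\mathbb E'\sum_{j\le\tau}r(a_j)^2. \tag{16}$$

Orthogonality of martingale increments, (15), and Jensen's inequality bound the first term by $16\,\bar{\mathbb E}\sum_s\|h_s\|_\omega^2$. Its average over $\omega$ is $\lesssim\Phi^*$.

*Step 4: The pointwise part.* Put $B_t(a)=\sum_{s\le t}\tilde r_s(a)^2\lesssim T$. We use the self-normalized inequality [18, Theorem 1]: if $Z=\sum c_s\xi_s$ has predictable coefficients and $B=\sum c_s^2$, then

$$Z^2\le(B+\rho)\log\big((B+\rho)/\rho^3\big)$$

with probability at least $1-\rho$. Apply it to every $r(a)$ with $\rho=e^{-cL}$. The fourth moments of $r(a)$ are polynomial in $T$, so the exceptional event contributes only $\eta$. Hence

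$$\mathbb E'\sum_{j\le\tau}r(a_j)^2\lesssim L\,\mathbb E'\sum_{j\le\tau}B_\tau(a_j)+\eta\le4L\,\bar{\mathbb E}\sum_{j\le T}B_T(a_j)+\eta.$$

The last step applies (15) to the increments of the predictable nondecreasing process $\sum_{j\le t}B_t(a_j)$.

For $a\in\mathcal A$, let $Y_s=\mathbb E_\omega r_s(a)^2/\lambda_a$ and $Z_a=\sum_s\bar{\mathbb E}[Y_s|\mathcal F_{s-1}]$. Jensen's inequality gives $\mathbb E_\omega B_T(a)\le\lambda_aZ_a$. By (13), $\sum_sY_s\le y:=C\Phi^*/\Lambda$ surely.

Garsia's argument [19] now gives $\bar{\mathbb E}Z_a^j\le j!\,y^j$. To see this, bound the power by $j!$ times the sum over ordered indices, and sum out the largest index conditionally, one index at a time. Consequently $\bar{\mathbb E}e^{Z_a/(2y)}\le2$ and $\bar{\mathbb E}\max_aZ_a\le2y\log(2K)$. The case $y=0$ is trivial.

The queries cost at most $\Lambda$ in total. Averaging (16) over $\omega$ therefore gives

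$$\mathbb E_\omega H_\tau^2\lesssim L^2\Phi^*+\eta. \tag{17}$$

*Step 5: Early stopping is rare.* Let $E=\{\tau<\min(T,\tau')\}$. On $E$, we have $\tilde z_{\tau+1}<1/2$, and $dP'/d\bar P\le4$ on $\mathcal F_\tau$. Thus $P'(E)\le8\,\bar{\mathbb E}(1-z)$, whose average over $\omega$ is $\lesssim\Phi^*$.

The time $\tau'$ does not depend on $\theta$. On $\{\tau'\le T\}$, we have $\mathbb E_\theta\ell_{\tau'}=d\bar P/dP'<1/4$. Hence $\ell_{\tau'}\le1/2$ for at least half of the $q$-mass of $\theta$. It follows that

$$P'(\tau'\le T)\le2\,\mathbb E_\theta\big[P'(\ell_\tau\le1/2)+P'(E)\big]\lesssim\mathbb E_\theta\big[H_\tau^2+P'(E)\big].$$

Finally, $\{\tau<T\}\subseteq E\cup\{\tau'\le T\}$. Combining (12) and (17) completes the proof. ∎

### C. Proof of Proposition 1

Let $D=4(1+\kappa/\sigma^2)(3\gamma+1)$. If $D>1+\Lambda/\sigma^2$, use the empty pilot.

Otherwise, while some $a$ has posterior variance above $D\sigma^2\lambda_a/\Lambda$ under $k_{\max}$, append $\lceil\Lambda/(D\lambda_a)\rceil$ copies of it. This block gains more than $\frac12\log2>1/3$ nats. Since the variance is at most $\kappa$, we have $\lambda_a<\kappa\Lambda/(D\sigma^2)$. The block therefore costs at most $\Lambda/(4(3\gamma+1))$.

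Thus $\lfloor3\gamma\rfloor+1$ blocks would cost at most $\Lambda/4$ and gain more than $\gamma$, which is impossible. The procedure stops earlier. Posterior variance is monotone in the kernel and $k_\omega\preceq k_{\max}$, so the resulting batch is a pilot. ∎

### D. Proof of Theorem 2

The next lemma shows that a greedy run which learns little supplies a decomposition like that of Lemma 1. Put $\Gamma=G+\Lambda/\beta$.

**Lemma 2.** *Fix an anchor. Let $W$ be a linear function of the pilot and anchor observations, possibly depending on $\omega$, with variance at most one under $k_\omega$. Define*

$$\psi(a)=\mathbb E[Wf(a)\mid\theta]-\mathbb E[Wf(a)\mid\theta'].$$

*Then $\mathbb E_\omega Q_S(\psi)\lesssim L^2\Gamma+\eta$ for every batch $S$ of cost at most $\Lambda$.*

*Proof.* *Step 1: A time of small disagreement.* While the greedy phase has spent at most $\Lambda/4$, every query is affordable. Rule (3) then implies

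$$\lambda_{a_t}\max_a I_t(a)/\lambda_a\le I_t(a_t)+1/\beta. \tag{18}$$

By the chain rule, the right-hand sides sum to at most $\Gamma$ in expectation.

For a level $c\in[0,\Lambda/4)$, stop just before the query that takes this phase's expenditure above $c$. Averaging (18) over $c$ yields a level whose stopped data $\mathcal D$ satisfy

$$I(\theta;y_a\mid\mathcal D)\le4\Gamma\lambda_a/\Lambda\quad\text{for all }a,$$

where $y_a$ is a fresh observation at $a$.

Let $\mu_\theta(a)=\mathbb E[f(a)|\theta,\mathcal D]$, and let $p_\theta,\bar p$ be the densities of $\mathcal D$. Two Gaussians with means $\mu,\mu'$ and variances $v,v'\in[\sigma^2,1+\sigma^2]$ satisfy

$$H^2\gtrsim\min\{1,(\mu-\mu')^2\}+(v-v')^2. \tag{19}$$

Combine this with $J\le2I$ at the posterior given $\mathcal D$. The variable $\mu_\theta(a)$ is sub-Gaussian, being a conditional expectation of $f(a)$. Removing the minimum in (19) therefore costs a factor $O(L)$ and an additive $\eta$. Two independent posterior draws and $\mathcal D$ have joint density $q(\theta)q(\theta')p_\theta p_{\theta'}/\bar p$, so

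$$\mathbb E_\omega\int(\mu_\theta(a)-\mu_{\theta'}(a))^2\,\frac{p_\theta p_{\theta'}}{\bar p}\lesssim\frac{L\Gamma\lambda_a}\Lambda+\eta. \tag{20}$$

*Step 2: The decomposition.* Under either $\theta$ or $\theta'$, the variable $W$ is centered Gaussian with variance at most two. Let $\tilde W=W\mathbb 1\{W^2\le CL\}$, so that $W-\tilde W$ has second moment at most $\eta$. Abbreviating the two densities and means, we have the identity

$$\int\tilde W(\mu p-\mu'p')=\int\tilde W\mu\sqrt p\,(\sqrt p-\sqrt{p'})+\int\tilde W\mu'\sqrt{p'}\,(\sqrt p-\sqrt{p'})+\int\tilde W(\mu-\mu')\sqrt{pp'}. \tag{21}$$

For any square-integrable $Z$, the function $a\mapsto\mathbb E[Zf(a)|\theta]$ has squared RKHS norm at most $\mathbb E[Z^2|\theta]$ under $k_\theta$. Its squared norm under $k_\omega$ is at most twice as large, because $k_\theta\preceq2k_\omega$.

Apply this with $Z=\tilde W(1-\sqrt{p'/p})$ to the first term of (21), symmetrically to the second term, and with $Z=W-\tilde W$ to the truncation errors. If $r$ denotes the last term of (21), we obtain $\psi=h+r$ with

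$$\mathbb E_\omega\|h\|_\omega^2\lesssim L\,\mathbb E_\omega H^2(p,p')+\eta\lesssim LG+\eta.$$

Cauchy–Schwarz with weight $\bar p$, followed by (20), gives $\mathbb E_\omega r(a)^2\lesssim L^2\Gamma\lambda_a/\Lambda+\eta$. Now apply (8). ∎

Fix a batch $S$ of cost at most $\Lambda$, and let $S_0$ be the pilot. Inserting $h_{S_0}^u$ into (8) shows that

$$Q_{S_0+S}(u)\le Q_{S_0}(u)+\sigma^{-2}\sum_{a\in S}(u-h_{S_0}^u)(a)^2. \tag{22}$$

We express the right-hand side through statistics covered by Lemma 2.

- Average the pilot observations at each distinct query, and whiten these averages under $k_\omega$. This gives at most $D$ statistics $W_i$ of unit variance. Their coefficient functionals $e_i$ satisfy $Q_{S_0}(u)=\sum_ie_i(u)^2$.
- For $a\in S$, consider the run with anchor $a$. Subtract the pilot's prediction of $f(a)$ under $k_\omega$ from the average anchor observation. The result has variance at most $(D+8)\sigma^2\lambda_a/\Lambda\le s_a^2$, where $s_a^2=9D\sigma^2\lambda_a/\Lambda$. Dividing by $s_a$ gives a statistic $W_a$ with functional $e_a(u)=(u-h_{S_0}^u)(a)/s_a$.

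The function that Lemma 2 associates with a functional $e$ is $\psi=2\Delta(e,\cdot)$. Summing (22) over the coordinates $u$ of $C_S^{-1/2}\Delta(S,\cdot)$ therefore gives

$$X_\omega(S,S)\le X_\omega(S,S_0+S)\le\frac14\sum_iQ_S(\psi_i)+\frac14\sum_{a\in S}\frac{9D\lambda_a}\Lambda Q_S(\psi_a).$$

The coefficients sum to at most $3D$. Lemma 2 applies to every anchor, so (14) yields

$$\Phi^*\lesssim DL^2(G+\Lambda/\beta)+\eta. \tag{23}$$

Together with Theorem 1, this proves (6).

Finally, consider the Gaussian upper bound $\tilde I_t=\frac12\log\operatorname{Var}(y)-\frac12\mathbb E\log v_\theta$, where $v_\theta$ is the predictive variance and all moments are posterior moments. It satisfies

$$I_t\le\tilde I_t\le\frac{\operatorname{Var}\mu_\theta}{2\sigma^2}+\frac{\operatorname{Var}v_\theta}{4\sigma^4}.$$

Thus (18) holds with $\tilde I_t(a_t)$ on the right. Inequality (19), with truncation at $\max_a\mu_\theta(a)^2\le CL$, gives $\mathbb E\sum_t\tilde I_t(a_t)\lesssim LG+\eta$. The argument loses one further factor $L$. ∎

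### E. Proof of Corollary 1

We compare the true data with data independent of $\theta$, a device from lower bounds for interactive decision making [20], [21]. Let $J^*(q)=\sup_\pi J(\pi)$, and let $\mathcal R^*_n(q)$ be the optimal risk after $n$ further tasks.

Run any deterministic $N_0$-task strategy starting from $q$. Let $P$ be the true joint law of $\theta$ and the data. Under $P'$, draw each task's data from $\bar P^{\pi_j}$, independently of $\theta\sim q$.

Let $Z_j$ be the square root of $dP/dP'$ after $j$ tasks. Stop when $Z_j>2$, or at $N_0$. The policies $\pi_j$ are independent of $\theta$ under $P'$, so (10) gives

$$H_\tau^2=2-2\mathbb E'Z_\tau=\mathbb E'\sum_{j\le\tau}Z_{j-1}H^2(P_\theta^{\pi_j},\bar P^{\pi_j})\le2N_0J^*(q).$$

Also $P'(\tau<N_0)\le H_\tau^2$. Hence (12) gives $H^2(P,P')\le12N_0J^*(q)$.

Under $P'$, every decision has risk at least $\mathcal R_0^*(q)$. The triangle inequality in $L^2$ now yields

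$$\sqrt{\mathcal R_0^*(q)}\le\sqrt{\mathcal R^*_{N_0}(q)}+\sqrt{12N_0J^*(q)}. \tag{24}$$

The expected information gains of $N$ tasks sum to at most $\log V$. By Proposition 2 and either (4) or (23), the posterior $q_n$ before some task $n\le N$ therefore satisfies $\mathbb EJ^*(q_n)\lesssim\varepsilon_N+\delta$.

Additional data cannot increase Bayes risk. Thus $\mathcal R_N\le\mathbb E\mathcal R_0^*(q_n)$ and $\mathbb E\mathcal R_{N_0}^*(q_n)\le\mathcal R_{N_0}^*$. Applying Minkowski's inequality to (24) proves (7). ∎

### F. Proof of Theorem 3

Choose $\max\{1/2,1-\epsilon\}<\nu'<\nu<1$, and let $D$ be as in Conjecture 1. Given a graph with adjacency matrix $\mathbf E$, take its vertices as queries of unit cost. Let $\Lambda$ be any multiple of $D$ that is polynomial in $K$, and set

$$k_\pm=\frac D{2\Lambda}\Big(\mathbf I\pm\frac{\mathbf E}K\Big),\qquad\delta=K^{-3}.$$

Both kernels are positive semidefinite, and the empty batch is a pilot of dimension $D$.

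For a batch with multiplicities $n_a$, let $t_a=Dn_a/(Dn_a+2\Lambda)$. Then $0\le t_a\le1$ and $\sum_at_a\le D$. For unequal kernels, direct substitution in (2) gives

$$X_\omega(S,S')=K^{-2}\sum_{a,a'}\mathbf E_{aa'}\,t_a\,t'_{a'}.$$

Let $\mathrm e(j)$ be the largest number of edges spanned by $j$ vertices. Over the constraints on $t,t'$, this bilinear form is maximized at indicator vectors. Conversely, spreading the budget evenly over $D$ vertices gives $t_a=1/3$ on them. Therefore

$$\frac{\mathrm e(D)}{9K^2}\le\Phi^*\le\frac{\mathrm e(2D)}{K^2}.$$

In the dense case, $\mathrm e(D)\ge D^{1+\nu'}/2$. In the random case, any $2D$ vertices span a binomial number of edges with mean at most $2D$. A Chernoff bound and a union bound give $\mathrm e(2D)=O(D\log K)$ with high probability.

*(a)* By Theorem 1, the proposed algorithm collects at least $D^{\nu'+\epsilon}/(K^2\operatorname{polylog}K)$ in the dense case. In the random case, every policy collects at most $D\operatorname{polylog}(K)/K^2$. The ratio is a positive power of $K$ up to logarithms, since $\nu'+\epsilon>1$. Polynomially many simulations of the algorithm estimate its expected entropy reduction to within $K^{-3}$. This distinguishes the two cases.

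*(b)* In the dense case, the affinity bound preceding (11) shows that $N_0=\lceil CK^2/D^{1+\nu'}\rceil$ tasks attain error $1/100$. In the random case, Proposition 2 gives

$$D^{1-\epsilon}(\log K)^cN_0\,J^*\to0.$$

By (24), every strategy using the permitted number of tasks then has error at least $1/2-o(1)$. Simulation again distinguishes the two cases. ∎
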